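\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dee}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^{n-1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title[The price of the Lipschitz bound]{The price of the Lipschitz bound in $W^{1,\infty}$ shape optimisation with star-shaped domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deckelnick, Herbert and Hinze minimise a tracking functional for the Poisson equation over star-shaped domains of given volume whose radial function has Lipschitz constant at most $L$. We study how the optimal value depends on $L$. For an explicit example with smooth data it has the exact order $(\log L)^{-2}$ in dimension three, and $L^{-4/3}$, $L^{-2}\log L$, $L^{-2}$ in dimensions four, five and at least six. The lower bounds hold for all regular data with a coercive target which satisfy a non-degeneracy condition. In the three-dimensional example, $W^{1,\infty}$ descent for the radial function with bounded step sizes therefore needs at least $\exp(c\varepsilon^{-1/2})$ steps to come within $\varepsilon$ of the infimum, however the directions are chosen. Conversely, for bounded sources, Lipschitz targets and domains lying between two fixed balls, imposing the bound $L$ costs at most $O((\log L)^{-1/2})$ in three dimensions and at most $O(L^{-1/3})$ in the plane.
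\end{abstract}

\maketitle

\section{Introduction}
This article is concerned with the limits which the Lipschitz constant of a shape places on its cost. We consider the problem
\begin{equation}\label{model}
\inf_\Omega \mathcal J(\Omega),\qquad \mathcal J(\Omega):=\frac12\int_\Omega |u_\Omega-z|^2\,\dee x,
\end{equation}
where $u_\Omega\in H^1_0(\Omega)$ solves $-\Delta u_\Omega=F$, and $\Omega\subset\R^n$ is a star-shaped domain of prescribed volume with radial function $f\colon\Sn\to(0,\infty)$. Deckelnick, Herbert and Hinze \cite{DHH22} prove that a minimiser exists under the constraints $f\ge\rho>0$ and $\|\nabla_Tf\|_{L^\infty}\le L$. They also introduce a descent method in which $f$ is updated in directions of Lipschitz constant at most one. Their analysis covers every dimension, while their experiments are planar. Both the existence theorem and the method have a budget for the Lipschitz constant. It is $L$ in the first case, and it grows at most linearly with the number of steps in the second. We ask how the optimal value $J_*(L)$ depends on this budget.

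Our answer involves the rates
\begin{equation}\label{beta}
\beta_n(L):=\begin{cases}(\log L)^{-2},&n=3,\\ L^{-4/3},&n=4,\\ L^{-2}\log L,&n=5,\\ L^{-2},&n\ge6,\end{cases}\qquad L\ge2.
\end{equation}
In Section 2 we prove that $J_*(L)\ge c\,\beta_n(L)$ for $n\geq 3$. Here we assume that $F$ is bounded and continuous, that $z\in C^2$ with $|z|\to\infty$ at infinity, and that the zero set of $z(F+\Delta z)$ has less than the prescribed volume. In Section 3 we give smooth radial data of this kind for which
\[
c\,\beta_n(L)\le J_*(L)\le C\beta_n(L),
\]
so that the lower bound is sharp in every dimension $n\ge3$. For these data the bound $L$ cannot be removed from the existence theorem. If $n=3$, the method of \cite{DHH22} then needs at least $\exp(c\varepsilon^{-1/2})$ steps to come within $\varepsilon$ of the infimum, and no other choice of admissible directions or of bounded step sizes avoids this. The same number of steps is needed for the data $F=7$, $z=1-|x|^2$. In Section 4 we show that a logarithmic rate is the worst that can occur for $n=3$. For bounded $F$ and locally Lipschitz $z$, every admissible $f$ with $\rho\le f\le R$ can be replaced by one with Lipschitz constant at most $L$ at an additional cost of $O((\log L)^{-1/2})$. For $n=2$ the additional cost is $O(L^{-1/3})$, so that the logarithmic obstruction is absent from planar problems of this kind. We do not determine the worst-case power of $\log L$ for $n=3$, which our results place between $-2$ and $-1/2$.

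Existence of optimal shapes under uniform Lipschitz conditions goes back to Chenais \cite{Che75}. Without such conditions, many small obstacles may produce a potential term in the limit equation, see Rauch and Taylor \cite{RT75} and Cioranescu and Murat \cite{CM97}. The resulting non-existence and relaxation are studied by Buttazzo and Dal Maso \cite{BD91}, and an example close in spirit to ours, with general open sets, is \cite[Example 3.3]{BW20}. Our examples use this classical mechanism with radial needles as obstacles, and the exponentially small critical radius in codimension two is that of \cite{CM97}. In the plane, \v{S}ver\'ak's theorem \cite{Sve93} excludes such limits for domains with connected complement. Potentials are approximated by perforated domains in \cite{DM95}, and by random holes in \cite{RT75,Bal88}, without a star-shapedness constraint. For the $W^{1,\infty}$ method with general vector fields, the shape derivative is shown to tend to zero along the iterates in \cite{DHH23} after discretisation, and in \cite{DHH26} in function space. These results concern stationarity rather than the distance to the infimum. We are not aware of earlier rates for $J_*(L)$ or of an exponential lower bound for the method of \cite{DHH22}.

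\section{Lower bounds for the model problem}
We first fix some notation. Put $m:=n-1$, $\omega_x:=x/|x|$, $B_r:=B_r(0)$ and $B:=B_1$. On $\Sn$ we denote by $d$, $\nabla_T$, $\Delta_T$ and $K_s(\omega)$ the geodesic distance, the tangential gradient, the Laplace--Beltrami operator and the open cap of radius $s$ about $\omega$. The $L^2$ norm is written $\|\cdot\|$, and functions in $H_0^1$ are extended by zero. For a positive $f\in W^{1,\infty}(\Sn)$ let
\[
\Omega_f:=\{r\omega:\omega\in\Sn,\ 0\le r<f(\omega)\},\quad J(f):=\mathcal J(\Omega_f),\quad \Lip f:=\|\nabla_Tf\|_{L^\infty}.
\]
Then $\Lip f$ is the Lipschitz constant of $f$ with respect to $d$, and $|\Omega_f|=\frac1n\int f^n$. Given $\gamma>0$ we set
\begin{align*}
\mathcal F&:=\Big\{f\in W^{1,\infty}(\Sn):\min f>0,\ \int_{\Sn}f^n=\gamma\Big\},\\
\mathcal F_{\rho,L}&:=\{f\in\mathcal F: f\ge\rho,\ \Lip f\le L\},\qquad J_*(L):=\inf_{\mathcal F_{\rho,L}}J,
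\end{align*}
where $\rho>0$ and $\rho^n|\Sn|<\gamma$. By \cite[Theorem 2.3]{DHH22} the last infimum is attained. In this section $n\ge3$, and we assume that
\begin{equation}\label{A}\tag{A}
\begin{gathered}
F\in C^0(\R^n)\cap L^\infty(\R^n),\qquad z\in C^2(\R^n),\qquad \lim_{|x|\to\infty}|z(x)|=\infty,\\
|\{z\,(F+\Delta z)=0\}|<\gamma/n .
\end{gathered}
\end{equation}
Some condition like the last one is necessary, as $\mathcal J(\Omega)=0$ whenever $z=u_\Omega$ in $\Omega$. Throughout, the constants $c,C>0$ may depend on $n$ and the data, but not on the shape or on $L$.

\subsection{A cut-off function on the sphere}
For $0<a\le\frac12$ let $\kappa(a):=\log(1/a)$ if $m=2$, and $\kappa(a):=a^{2-m}$ if $m\ge3$. If $\phi\in H^1(\Sn)$ vanishes on $K_a(\omega)$ and $a\le s\le1$, then
\begin{equation}\label{poincare}
\int_{K_s(\omega)}\phi^2\le Cs^m\kappa(a)\int_{K_s(\omega)}|\nabla_T\phi|^2 .
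\end{equation}
Indeed, along almost every geodesic of length $s$ starting at $\omega$ we have $\phi^2\le\int_a^st^{1-m}\dee t\int_a^s|\partial_t\phi|^2t^{m-1}\dee t$, and we integrate this in polar coordinates.

\begin{lemma}\label{cutoff}
For every $\epsilon>0$ there are $a_\epsilon,C_\epsilon>0$ with the following property. Let $a\le a_\epsilon$, let $E\subset\Sn$ be closed, and let $0\le\phi\in H^1(\Sn)$ vanish on $K_a(\omega)$ for every $\omega\in E$. Then there is $0\le\xi\in C_c^\infty(\Sn\setminus E)$ with
\[
\|\xi-\phi\|\le\epsilon\|\nabla_T\phi\|,\qquad \|\nabla_T\xi\|^2+\|\Delta_T\xi\|^2\le\frac{C_\epsilon}{\beta_n(1/a)}\|\nabla_T\phi\|^2 .
\]
\end{lemma}
\begin{proof}
We use a quasi-interpolant in the manner of Cl\'ement \cite{Cle75}. For $a\le s\le\frac1{10}$ take a maximal $s$-separated set $\{\omega_i\}$ and a partition of unity $0\le\varphi_i\in C_c^\infty(K_{2s}(\omega_i))$ with $|\nabla_T^k\varphi_i|\le Cs^{-k}$ for $k\le3$. Let $c_i$ be the mean of $\phi$ over $K_{2s}(\omega_i)$ if this cap misses $E$, and let $c_i:=0$ otherwise. Then $\xi_s:=\sum_ic_i\varphi_i$ is nonnegative and belongs to $C_c^\infty(\Sn\setminus E)$. We claim that
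\begin{equation}\label{local}
\int_{K_{6s}(\omega_i)}(\phi-c_i)^2\le Cs^m\kappa(a)\,e_i,\qquad e_i:=\int_{K_{10s}(\omega_i)}|\nabla_T\phi|^2 .
\end{equation}
In the first case this is Poincar\'e's inequality, since $s^2\le Cs^m\kappa(a)$. In the second case it is \eqref{poincare} on $K_{8s}(\omega)$ for some $\omega\in E\cap K_{2s}(\omega_i)$.

If the supports of $\varphi_i$ and $\varphi_j$ meet, then $K_{2s}(\omega_j)\subset K_{6s}(\omega_i)$, and \eqref{local} gives $|c_i-c_j|^2\le C\kappa(a)(e_i+e_j)$. On the support of $\varphi_i$ we write $\xi_s-c_i=\sum_j(c_j-c_i)\varphi_j$. As the caps have bounded overlap, we obtain
\begin{equation}\label{xis}
\|\xi_s-\phi\|^2+\sum_{k=1}^3s^{2k}\|\nabla_T^k\xi_s\|^2\le C_1s^m\kappa(a)\|\nabla_T\phi\|^2 .
\end{equation}
Define $h$ by $C_1h^m\kappa(a)=\epsilon^2$. For small $a$ we have $a\le h\le\frac1{10}$, and every convex combination $\xi$ of functions $\xi_s$ with $a\le s\le h$ satisfies the first assertion. Since $\|\nabla_T\xi\|\le C\|\Delta_T\xi\|$ on the sphere, it remains to bound $\Delta_T\xi$.

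For $m=2,3$ we take $\xi=\xi_h$, and for $m\ge5$ we take $\xi=\xi_a$. The factor $s^{m-4}\kappa(a)$ given by \eqref{xis} is then of order $\log^2(1/a)$, $a^{-4/3}$ and $a^{-2}$ respectively, as required. For $m=4$ and $s\le t$, \eqref{xis} yields
\[
\Big|\int\Delta_T\xi_s\,\Delta_T\xi_t\Big|\le\|\nabla_T\xi_s\|\,\|\nabla_T\Delta_T\xi_t\|\le Ca^{-2}\,\frac st\,\|\nabla_T\phi\|^2 .
\]
Let $\xi$ be the average of $\xi_s$ over the $N$ values $s=2^ja$ in $[a,h]$. Then $\|\Delta_T\xi\|^2\le Ca^{-2}N^{-1}\|\nabla_T\phi\|^2$, and $N\ge c\log(1/a)$ because $h$ is of order $a^{1/2}$.
\end{proof}

\subsection{A lower bound for the cost}
Let $P:=\{z(F+\Delta z)\ne0\}\setminus\{0\}$, which is an open set.

\begin{lemma}\label{mass}
Assume \eqref{A}. There are a compact set $A\subset P$ and $\delta,C>0$ such that every bounded open set $\Omega$ with $|\Omega|=\gamma/n$ and $\mathcal J(\Omega)\le1$ satisfies $\|u_\Omega\|_{H^1}\le C$ and $|\Omega\cap A|\ge\delta$.
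\end{lemma}
\begin{proof}
The Poincar\'e constant of $\Omega$ is bounded in terms of $|\Omega|$. This gives the bound on $u_\Omega$, and hence $\|z\|_{L^2(\Omega)}\le C$. Put $3\delta:=\gamma/n-|\R^n\setminus P|>0$. As $|z|\to\infty$, there is $R$ independent of $\Omega$ with $|\Omega\setminus B_R|\le\delta$. Now choose a compact $A\subset P\cap B_R$ with $|(P\cap B_R)\setminus A|\le\delta$.
\end{proof}

\begin{theorem}\label{lower}
Let $n\ge3$ and assume \eqref{A}. There is $c>0$ such that
\[
J(f)\ge c\,\beta_n(L)\qquad\text{for all $L\ge2$ and all $f\in\mathcal F$ with $\Lip f\le L$.}
\]
\end{theorem}
\begin{proof}
We may assume that $L$ is large and that $J(f)$ is below a small constant. Cover $A$ by finitely many boxes $\Pi=\{r\omega:r_2<r<r_3,\ \omega\in\Sigma\}$, where $\Sigma$ is a cap and $\{r\omega:r_0\le r\le r_3,\ \omega\in\overline\Sigma\}\subset P$ for some $r_0\in(0,r_2)$. For each box let $r_1:=(r_0+r_2)/2$ and fix $\theta\in C_c^\infty(P\cap B_{r_1})$ with
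\[
(F+\Delta z)\theta\ge0,\qquad\int_0^\infty\big((F+\Delta z)\theta\big)(r\omega)\,r^m\dee r\ge1\quad\text{for }\omega\in\Sigma .
\]
These choices do not depend on $f$. By Lemma \ref{mass}, one of the boxes satisfies $|\Omega_f\cap\Pi|\ge c$. Since $|z|\ge c$ on $\Pi$ and $J(f)$ is small, the state $u=u_{\Omega_f}$ satisfies
\[
\int_\Pi|u|\ge\int_{\Omega_f\cap\Pi}|z|-\sqrt{2J(f)|\Omega_f|}\ge c .
\]
Hence $\phi(\omega):=\int_{r_2}^{r_3}|u(r\omega)|\,\dee r$ has the properties $\|\phi\|_{H^1}\le C$ and $\int_\Sigma\phi\ge c$.

Let $E:=\{f\le r_1\}$ and $a:=(r_2-r_1)/L$. If $\omega\in E$, then $f\le r_2$ on $K_a(\omega)$, so that $\phi$ vanishes there. Lemma \ref{cutoff} with a small fixed $\epsilon$ provides $\xi$ with $\int_\Sigma\xi\ge c$. On the support of $\eta(x):=\theta(x)\xi(\omega_x)$ we have $|x|<r_1<f(\omega_x)$. Thus $\eta\in C_c^\infty(\Omega_f)$, and $\|\Delta\eta\|^2\le C/\beta_n(L)$. Using $\eta$ in the state equation we conclude that
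\begin{equation}\label{test}
c\le\int(F+\Delta z)\eta=-\int_{\Omega_f}(u-z)\Delta\eta\le\sqrt{2J(f)}\,\|\Delta\eta\| ,
\end{equation}
which proves the theorem.
\end{proof}

For $n=3$ the bound does not depend on star-shapedness.

\begin{proposition}\label{bilip}
Let $n=3$ and assume \eqref{A}. Let $\Phi$ be a bijection of $\R^3$ such that $\Phi$ and $\Phi^{-1}$ have Lipschitz constant at most $M\ge2$. If $\Omega=\Phi(B)$ has volume $\gamma/3$, then $\mathcal J(\Omega)\ge c(\log M)^{-2}$.
\end{proposition}
\begin{proof}
Again we may assume that $\mathcal J(\Omega)$ is small. Let $y=\Phi(x)\notin\Omega$ and $r>0$, and choose $t>1$ with $|\Phi(tx)-y|=r$. Then $\dist(tx,B)\ge r/M$, so that $\dist(\Phi(tx),\Omega)\ge r/M^2$. Hence $u=u_\Omega$ vanishes on a cap of angular radius $M^{-2}$ in every sphere $\partial B_r(y)$. We apply \eqref{poincare} with $s=1$ and Poincar\'e's inequality on the whole sphere, and integrate in $r$, to find
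\[
\int_{B_{2h}(y)}u^2\le Ch^2\log M\int_{B_{2h}(y)}|\nabla u|^2 .
\]
Let $N_h:=\{\dist(\cdot,\R^3\setminus\Omega)<h\}$. Summing over a maximal $h$-separated subset of $\R^3\setminus\Omega$ gives $\int_{N_h}u^2\le Ch^2\log M$. For $h^2=c_0/\log M$ with a small $c_0$ it follows that
\[
|\Omega\cap A\cap N_h|\le C\int_{\Omega\cap N_h}z^2\le C\big(c_0+\mathcal J(\Omega)\big)\le\delta/2 .
\]
Thus $|A\setminus N_h|\ge\delta/2$. Let $\eta\in C_c^\infty(\Omega)$ be the mollification of $\operatorname{sign}(F+\Delta z)\one_{A\setminus N_h}$ with radius $h/2$. For small $c_0$ we have $\int(F+\Delta z)\eta\ge c$ by continuity. Since $\|\Delta\eta\|\le Ch^{-2}$, we conclude as in \eqref{test}.
\end{proof}

\subsection{Consequences for descent methods}
In function space, the method of \cite[Sections 2.2.3 and 4]{DHH22} produces from $f_0\in\mathcal F$ a sequence of the form
\begin{equation}\label{iteration}
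f_{k+1}=\tau_k(f_k+\sigma_kg_k),\qquad\Lip g_k\le1,\qquad\int_{\Sn}f_k^{n-1}g_k=0,
\end{equation}
where $\sigma_k\ge0$, $f_k+\sigma_kg_k>0$, and $\tau_k>0$ restores the volume. There, $g_k$ is a direction of steepest descent and $\sigma_k\le\frac1{16}$ is an Armijo step size.

\begin{corollary}\label{steps}
Let $n\ge3$ and assume \eqref{A}. Every sequence in $\mathcal F$ of the form \eqref{iteration} satisfies
\[
J(f_k)\ge c\,\beta_n\Big(2+\Lip f_0+\sum_{j<k}\sigma_j\Big).
\]
If $n=3$ and all $\sigma_j\le1$, then $J(f_k)\le\varepsilon$ implies $k\ge\exp(\sqrt{c/\varepsilon})-2-\Lip f_0$.
\end{corollary}
\begin{proof}
Convexity of $t\mapsto t^n$ on $(0,\infty)$ gives $\int(f_k+\sigma_kg_k)^n\ge\gamma$, so that $\tau_k\le1$. Hence $\Lip f_{k+1}\le\Lip f_k+\sigma_k$, and Theorem \ref{lower} applies.
\end{proof}

\begin{remark}
Let $n=3$, assume \eqref{A}, and let $X_h$, $h\le\frac12$, be spaces with an inverse estimate $\Lip f\le Ch^{-p}\|f\|_{L^3}$ for a fixed $p>0$. Examples are finite element spaces on quasi-uniform meshes of width $h$ and spherical polynomials of degree at most $1/h$. By Theorem \ref{lower}, $J\ge c|\log h|^{-2}$ on $X_h\cap\mathcal F$, whichever optimisation method is used. On the other hand, the methods of \cite{DHH23,DHH26} compose their updates, so that $M$ may grow exponentially with $k$. We do not claim an exponential lower bound for them.
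\end{remark}

\section{Examples}
We now show that Theorem \ref{lower} is sharp. In particular, Corollary \ref{steps} applies to problems whose infimum is zero.

\subsection{Correcting the volume}
The following lemma will also be used in Section 4.

\begin{lemma}\label{volume}
Let $n\ge2$, $F\in L^\infty(\R^n)$, let $z$ be locally Lipschitz, and let $0\le\rho<R$ with $\rho^n|\Sn|<\gamma$. For a positive $g\in W^{1,\infty}(\Sn)$ with $\rho\le g\le R$ put $g_\tau:=\rho+\tau(g-\rho)$. There are $C,\delta_0>0$ independent of $g$ such that:

(i) $|J(g_\tau)-J(g)|\le C|\tau-1|$ whenever $|\tau-1|\le\frac12$;

(ii) if $\delta:=|\int g^n-\gamma|\le\delta_0$, then $g_\tau\in\mathcal F$ for some $\tau$ with $|\tau-1|\le C\delta\le\frac12$.
\end{lemma}
\begin{proof}
(i) The map $\Psi_\tau(r\omega):=(r+(\tau-1)(r-\rho)_+)\omega$ takes $\Omega_g$ onto $\Omega_{g_\tau}$ and satisfies $|D\Psi_\tau-I|\le|\tau-1|$. Differentiation with respect to $\tau$ shows that $\|\eta\circ\Psi_\tau^{-1}-\eta\|\le C|\tau-1|\|\nabla\eta\|$ for $\eta\in H^1_0(\Omega_g)$. When the state equation is pulled back to $\Omega_g$, its coefficients therefore change by $O(|\tau-1|)$ in $L^\infty$, and its right hand side by $O(|\tau-1|)$ in $H^{-1}$. Thus $\|u_{\Omega_{g_\tau}}\circ\Psi_\tau-u_{\Omega_g}\|\le C|\tau-1|$, and a change of variables gives (i).

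(ii) For small $\delta_0$ we have $\int(g^n-\rho^n)\ge c$, and hence $\int(g-\rho)^n\ge c$. It follows that $\frac{\dee}{\dee\tau}\int g_\tau^n\ge n2^{1-n}\int(g-\rho)^n\ge c$ for $\tau\ge\frac12$.
\end{proof}

\subsection{A potential with many poles}
Our domains are bounded by level sets of the following function. Each pole produces one needle.

\begin{lemma}\label{poles}
Let $n\ge3$ and $\lambda\ge1$. For every sufficiently small $a>0$ there is a continuous $U\colon\Sn\to[-\frac12,\infty]$ which is smooth with $\Delta_TU=1$ on $\{U<\infty\}$, and for which $\bar U:=\min(U,\lambda)$ satisfies
\[
\Lip\bar U\le C_\lambda/a,\qquad\|\bar U\|^2\le C_\lambda\,\beta_n(1/a).
\]
\end{lemma}
\begin{proof}
Define $h$ by $h^m\kappa(a)=C_2$, where $C_2=C_2(\lambda)$ is chosen below. Let $Z_1,\dots,Z_N$ be the Voronoi cells of a maximal $h$-separated subset of $\Sn$, so that $|Z_j|$ is of order $h^m$. Let $\omega_j$ be the unit vector in the direction of $\int_{Z_j}\omega$, and put $K_j:=K_{2h}(\omega_j)$. The cell $Z_j$ lies in a cap of radius $h$, which by convexity contains $\omega_j$. Hence $Z_j\subset K_j$, and the caps $K_j$ have bounded overlap.

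The function $\sigma_j:=\frac{|Z_j|}{|K_j|}\one_{K_j}-\one_{Z_j}$ is orthogonal to constants and to $\omega\mapsto b\cdot\omega$ for every $b\perp\omega_j$. These span the affine functions in the chart given by orthogonal projection onto $\omega_j^\perp$. The Bramble--Hilbert lemma therefore gives
\[
\Big|\sum_j\int\sigma_j\varphi\Big|\le C\sum_jh^{2+m/2}\|\varphi\|_{H^2(K_j)}\le Ch^2\|\varphi\|_{H^2(\Sn)} .
\]
Let $U_0$ be the solution of $-\Delta_TU_0=\sum_j\sigma_j$ with mean zero. By duality $\|U_0\|\le Ch^2$. As the right hand side is uniformly bounded, elliptic regularity gives $\Lip U_0\le C$. Together these imply $|U_0|\le\frac12$ for small $a$.

For $j\geq 1$ let $U_j:=0$ outside $K_j$, and
\[
U_j(\omega):=|Z_j|\int_{d(\omega,\omega_j)}^{2h}\frac{1-|K_t(\omega_j)|/|K_j|}{|\partial K_t(\omega_j)|}\,\dee t\qquad\text{for }\omega\in K_j .
\]
Then $U_j\ge0$ and $-\Delta_TU_j=|Z_j|(\delta_{\omega_j}-\one_{K_j}/|K_j|)$. Thus $U:=U_0+\sum_{j\ge1}U_j\ge-\frac12$ solves $\Delta_TU=1$ away from its poles $\omega_j$.

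On $K_a(\omega_j)$ we have $U_j\ge ch^m\int_a^ht^{1-m}\dee t\ge cC_2$ for small $a$. We choose $C_2$ so that this exceeds $\lambda+1$. Then $\bar U=\lambda$ on these caps, while outside them $|\nabla_TU|\le C+Ch^ma^{1-m}\le C_\lambda/a$.

Finally, $|\bar U|\le|U_0|+\sum_{j\ge1}\min(U_j,\lambda)$, so that
\[
\|\bar U\|^2\le C_\lambda\Big(h^4+h^{-m}a^m+h^m\int_a^{2h}\Big(\int_t^{2h}s^{1-m}\dee s\Big)^2t^{m-1}\dee t\Big).
\]
For $m=2$ this is $O(h^4)=O(\log^{-2}(1/a))$. For $m\ge3$ we have $h^m=C_2a^{m-2}$, and the bound is $O(h^4+a^2+h^m\int_a^{2h}t^{3-m}\dee t)$. This is $O(a^{4/3})$ for $m=3$, $O(a^2\log(1/a))$ for $m=4$, and $O(a^2)$ for $m\ge5$.
\end{proof}

\subsection{An example with $-\Delta z+z=F$}
Fix a smooth $\chi\colon\R\to[0,1]$ which vanishes precisely on $(-\infty,\frac12]$ and equals $1$ on $[\frac34,\infty)$. With $r=|x|$ we set
\begin{equation}\label{data}
z=\chi(r)(1-r^2),\qquad F=(1-\chi(r/4))(z-\Delta z),\qquad\gamma=|\Sn| .
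\end{equation}
Then $F+\Delta z=z$ in $B_2$. For $r>1$, the function $F+\Delta z$ is a convex combination of the negative functions $z$ and $\Delta z$. Hence $z(F+\Delta z)$ vanishes only on $\overline B_{1/2}\cup\partial B$, and \eqref{A} holds.

\begin{theorem}\label{sharp}
Let $n\ge3$ and $0<\rho\le\frac12$. For the smooth data \eqref{data},
\[
c\,\beta_n(L)\le J_*(L)\le C\beta_n(L)\qquad\text{for all }L\ge2 .
\]
In particular $J_*(L)\to0$, but $\mathcal J(\Omega)>0$ for every bounded open set $\Omega$ of volume $\gamma/n$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{lower}. If $\mathcal J(\Omega)=0$, then $F+\Delta z=0$ in $\Omega$, which \eqref{A} excludes.

For the upper bound we may assume that $L$ is large. Apply Lemma \ref{poles} with $\lambda=4$ and define
\[
g:=\max(1,\bar U)^{-1/2}\in[\tfrac12,1],\qquad v(x):=z(x)\big(1-r^2\bar U(\omega_x)\big).
\]
The function $v$ is Lipschitz on $\overline B$. At each point of $\partial\Omega_g$ either $r=1$ or $r^2\bar U=1$, so that $v\in H^1_0(\Omega_g)$. If $x\in\Omega_g$ and $r\ge\frac12$, then $\bar U=U<4$ near $\omega_x$. Since $z$ is radial and $\Delta_TU=1$, we obtain near such a point
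\[
-\Delta v=-\Delta z+z+\bar U\Delta(r^2z)=F+\bar U\Delta(r^2z).
\]
In $B_{1/2}$ all terms of this identity vanish. Therefore $\|u_{\Omega_g}-v\|_{L^2(\Omega_g)}\le C\|\bar U\|$, and so $J(g)\le C\|\bar U\|^2$. Moreover, $|\int g^n-\gamma|\le|\{\bar U>1\}|\le\|\bar U\|^2$. Lemma \ref{volume} yields $g_\tau\in\mathcal F$ with
\[
\rho\le g_\tau\le1+C\beta_n(1/a),\qquad\Lip g_\tau\le C_3/a,\qquad J(g_\tau)\le C\beta_n(1/a).
\]
It remains to take $a=C_3/L$.
\end{proof}

\begin{remark}
Exponentially many steps may also be needed when a minimiser exists, if the target is allowed to depend on the accuracy. Let $n=3$ and let $\varepsilon$ be small. The proof gives $f_*\in\mathcal F$ with $J(f_*)\le\varepsilon$ and $f_*\le1+\varepsilon$. The targets $z_\varepsilon:=u_{\Omega_{f_*}}-(r^2-(1+\varepsilon)^2)_+$ are bounded in $H^1_{loc}$ uniformly in $\varepsilon$, and the corresponding cost $J_\varepsilon$ vanishes at $f_*$. We have $|B_{1+\varepsilon}\setminus\Omega_{f_*}|\le C\varepsilon$, and $|z-z_\varepsilon|\le3\varepsilon$ outside $B_{1+\varepsilon}$. Hence $J\le2J_\varepsilon+C\varepsilon$ on $\mathcal F$. By Corollary \ref{steps}, a sequence \eqref{iteration} with $f_0=1$ and $\sigma_k\le1$ needs at least $\exp(c\varepsilon^{-1/2})$ steps to reach $J_\varepsilon\le\varepsilon$.
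\end{remark}

\subsection{An example with constant $F$}
The next target is the $n$-dimensional version of the one in \cite[Section 4.2]{DHH22}. We combine it with a larger constant source.

\begin{proposition}\label{constant}
Let $n\ge3$, $F=2n+1$, $z=1-|x|^2$ and $\gamma=|\Sn|$. Then \eqref{A} holds and $\inf_{\mathcal F}J=0$.
\end{proposition}
\begin{proof}
Since $F+\Delta z=1$, \eqref{A} holds. For $0<\epsilon<\frac12$ put $\chi_\epsilon:=\chi(r/(2\epsilon))$ and apply Lemma \ref{poles} with $\lambda=\epsilon^{-2}-1$. Let
\[
g:=(1+\bar U)^{-1/2}\in[\epsilon,\sqrt2],\qquad v:=\chi_\epsilon\,(z-r^2\bar U)\in H_0^1(\Omega_g).
\]
The calculation of the previous proof gives
\[
F+\Delta v=(1-\chi_\epsilon)-\Delta\big((1-\chi_\epsilon)z\big)-\bar U\Delta(r^2\chi_\epsilon)\qquad\text{in }\Omega_g .
\]
As $\|1-\chi_\epsilon\|_{H^1}^2\le C\epsilon^{n-2}$, we infer that $J(g)\le C\epsilon^{n-2}+C_\epsilon\|\bar U\|^2$. In addition $|\int g^n-\gamma|\le C\|\bar U\|$. We apply Lemma \ref{volume} with $\rho=0$, and let first $a\to0$ and then $\epsilon\to0$.
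\end{proof}

\section{Upper bounds for general data}
We now bound the loss caused by the Lipschitz constraint without assuming \eqref{A}.

\begin{theorem}\label{upper}
Let $n\in\{2,3\}$, $F\in L^\infty(\R^n)$, let $z$ be locally Lipschitz, and let $0<\rho<R$ with $\rho^n|\Sn|<\gamma$. There is $C=C(F,z,\rho,R,\gamma)$ such that for all $L\ge2$ and all $f\in\mathcal F$ with $\rho\le f\le R$,
\[
J_*(L)\le J(f)+C\begin{cases}L^{-1/3},&n=2,\\(\log L)^{-1/2},&n=3.\end{cases}
\]
\end{theorem}

The functions in the proof of Theorem \ref{sharp} are uniformly bounded, so for $n=3$ the error cannot be improved to $o((\log L)^{-2})$. To prove the theorem we may assume that $L$ is large. We write $\delta$ for the asserted rate and $\Omega:=\Omega_f$. By Lemma \ref{volume}, and after replacing $L$ by $L/2$, it suffices to find $g$ with
\begin{equation}\label{goal}
\rho\le g\le C,\qquad\Lip g\le L,\qquad\big||\Omega_g|-|\Omega|\big|\le C\delta,\qquad J(g)\le J(f)+C\delta .
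\end{equation}

In both dimensions we control the volume by sampling. Let $I_i$ be the Voronoi cells of a maximal $s/2$-separated subset of $\Sn$. Their diameters are at most $s$, and for $t\le s$ the points within distance $t$ of a cell boundary form a set of measure at most $Ct/s$. Choose $\zeta_i\in I_i$ independently and uniformly, and let $f^s:=f(\zeta_i)$ on $I_i$. Then
\begin{equation}\label{sample}
\EE\,\Big|\int_{\Omega_{f^s}}\varphi-\int_\Omega\varphi\Big|\le Cs^{1/2}\qquad\text{for }\varphi\in\{1,z^2\}.
\end{equation}
Indeed, $\sum_i|I_i|\int_0^{f(\zeta_i)}\varphi(r\zeta_i)r^m\dee r$ has mean $\int_\Omega\varphi$ and variance at most $C\max_i|I_i|$, and it differs from $\int_{\Omega_{f^s}}\varphi$ by at most $Cs$.

\subsection{The case $n=2$}
Take $s=L^{-2/3}$ and fix points $\zeta_i$ for which both errors in \eqref{sample} are at most $C\delta$. Let $\zeta_i^*$ minimise $f$ over $\overline{I_i}$, and set
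\[
g(\omega):=\min_i\min\big\{f(\zeta_i)+L\,d(\omega,I_i),\ f(\zeta_i^*)+L\,d(\omega,\zeta_i^*)\big\}.
\]
Then $\rho\le g\le R$, $\Lip g\le L$, and $g=f^s$ outside a set of measure $C/(sL)=C\delta$. Hence the integrals of $1$ and $z^2$ over $\Omega_g$ and over $\Omega$ differ by at most $C\delta$. By construction, every point of $\overline B_R$ outside one of the two domains lies within distance $Cs$ of the complement of the other.

If $y\in\overline B_R$ lies outside one of these domains, so does the ray $\{ty:t\ge1\}$. Use polar coordinates $(t,\vartheta)$ about $y$, with $\vartheta\in(0,2\pi)$ measured from this ray. The function $b=Ct^{1/2}\sin(\vartheta/2)-\frac12t^2\sin^2\vartheta$ solves $-\Delta b=1$ and, for large $C$, is nonnegative for $t\le2R$. By comparison with $\pm\|F\|_{L^\infty}b$, each of the two states is bounded in modulus by $C$ times the square root of the distance to the complement of its domain. Thus $|u_{\Omega_g}-u_\Omega|\le Cs^{1/2}=C\delta$ outside $\Omega_g\cap\Omega$. The difference is harmonic in $\Omega_g\cap\Omega$, so the bound holds everywhere, and \eqref{goal} follows. \qed

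\subsection{Replacing the domain by a potential for $n=3$}
Let $\Lambda:=\log L=\delta^{-2}$ and $a:=1/L$. By Lemma \ref{volume}(i) with $\rho=0$, we may replace $f$ by $(1+\delta)f$ in proving \eqref{goal}. After enlarging $R$ we thus have $(1+\delta)\rho\le f\le R$. Put $R':=R+1$, $D:=B_{R'}$ and $H:=u_\Omega-z$. Let $\mathcal G$ consist of the eight functions $F^\pm$, $H^\pm$ and $F^\pm+H^\pm$ on $D$, with all combinations of positive and negative parts. They are nonnegative and uniformly bounded.

For $G\in\mathcal G$ let $u\in H_0^1(\Omega)$ solve $-\Delta u=G$, so that $0\le u\le C$, and let
\[
Q(G):=\int Gu=\max_{\phi\in H_0^1(\Omega)}\int\big(2G\phi-|\nabla\phi|^2\big).
\]
Let $\tilde u$ be the convolution of $u$ with a standard radial mollifier of radius $\ell$. By Plancherel's theorem, the left hand side of
\begin{equation}\label{scale}
\ell^{-2}\|u-\tilde u\|^2+\ell^2\|D^2\tilde u\|^2\le C\delta
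\end{equation}
is at most $C\int\min(|\ell p|^2,|\ell p|^{-2})|p|^2|\hat u(p)|^2\dee p$. Its sum over all $\ell=2^{-k}$ is therefore at most $C\|\nabla u\|^2\le C$. Hence we can fix $\ell=2^{-k}$ with $1/\delta\le k\le2/\delta$ such that \eqref{scale} holds for every $G\in\mathcal G$. For large $L$, the number $\ell$ is smaller than any fixed power of $\delta$, and $a$ is smaller than any fixed power of $\ell$.

Let $\mu(x):=\ell^{-2}|x|^{-2}$. By Hardy's inequality there is a unique $w\in H_0^1(\Omega)$ with $-\Delta w+\mu w=\mu$ in $\Omega$, and $0\le w\le1$. We set
\[
\psi:=1-w,\qquad V:=\mu\psi ,
\]
so that $-\Delta w=V$ in $\Omega$ and $\|\nabla\psi\|\le C/\ell$. For $\tau\ge1$ the function $w(\tau\,\cdot)$ solves the same problem in $\tau^{-1}\Omega\subset\Omega$. By comparison, $\psi$ is nondecreasing along rays. It is continuous away from the origin, as $\Omega$ is a Lipschitz domain. A second comparison gives $\psi\le(|x|/((1+\delta)\rho))^\alpha$, where $\alpha>0$ and $\alpha(\alpha+1)=\ell^{-2}$. For large $L$ this implies
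\begin{equation}\label{core}
V\le\ell\qquad\text{in }B_\rho .
\end{equation}
For $G\in\mathcal G$ let $v$ be the maximiser over $H_0^1(D)$ of
\[
\mathcal E(\phi):=\int_D\big(2G\phi-|\nabla\phi|^2-V\phi^2\big).
\]
Then $-\Delta v+Vv=G$, $0\le v\le C$ and $\mathcal E(v)=\int(|\nabla v|^2+Vv^2)\le C$.

\begin{lemma}\label{potential}
For every $G\in\mathcal G$ we have $\|u-v\|^2\le C\delta$ and
\[
Q(G)-C\delta\le\mathcal E(\tilde u)\le\mathcal E(v)\le Q(G)+C\delta .
\]
\end{lemma}
\begin{proof}
As in \cite{CM97,DG94} we use test functions of the form $w\phi$. For bounded $\phi\in H^1(D)$ we have $w\phi\in H_0^1(\Omega)$, and testing $-\Delta w=V$ with $w\phi^2$ gives
\begin{equation}\label{ground}
\int|\nabla(w\phi)|^2=\int\big(w^2|\nabla\phi|^2+Vw\phi^2\big).
\end{equation}
Using $wv$ in the definition of $Q(G)$, we find $Q(G)\ge\mathcal E(v)-2\int G\psi v\ge\mathcal E(v)-C\ell$, because $\|\psi v\|^2\le C\ell^2\int Vv^2$.

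For the opposite direction put
\[
e:=u-w\tilde u=\psi\tilde u+(u-\tilde u)\in H^1_0(\Omega),\quad X^2:=\int V\psi\tilde u^2,\quad I:=\int\psi|\nabla\tilde u|^2 .
\]
We have $\|\psi\tilde u\|\le C\ell X$, and hence $\|e\|\le C\ell(X+\sqrt\delta)$ by \eqref{scale}. By \eqref{core}, $\|V\tilde u\|\le C(X/\ell+\ell)$. In $\Omega$,
\[
-\Delta e+V\tilde u=G+(1+\psi)\Delta\tilde u-2\Div(\psi\nabla\tilde u).
\]
We test this with $e$ and note that $\int V\tilde ue=X^2+\int V\tilde u(u-\tilde u)$. With \eqref{scale} we obtain
\[
\|\nabla e\|^2+X^2\le C\sqrt\delta\,(X+\sqrt\delta)+2\sqrt I\,\|\nabla e\| ,
\]
and so $\|\nabla e\|^2+X^2\le C(\delta+I)$.

To bound $I$ we use a well-known inequality for nonnegative functions, cf.\ \cite{LV95}. For $t>0$, integration by parts gives
\[
\int\frac{|\nabla\tilde u|^4}{(\tilde u+t)^2}=\int\frac{\Div(|\nabla\tilde u|^2\nabla\tilde u)}{\tilde u+t}\le C\|D^2\tilde u\|\Big(\int\frac{|\nabla\tilde u|^4}{(\tilde u+t)^2}\Big)^{1/2}.
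\]
Letting $t\to0$ and using the Cauchy--Schwarz inequality, we get $I\le C\|\psi\tilde u\|\|D^2\tilde u\|\le CX\sqrt\delta$. Altogether $\|\nabla e\|^2+X^2+I\le C\delta$.

Since $1-w^2\le2\psi$ and $G\tilde u\ge Gw\tilde u$, \eqref{ground} now implies
\[
\mathcal E(\tilde u)\ge\int\big(2Gw\tilde u-|\nabla(w\tilde u)|^2\big)-2I-X^2=Q(G)-\|\nabla e\|^2-2I-X^2 .
\]
This proves the chain of inequalities. Finally $\|\nabla(v-\tilde u)\|^2\le\mathcal E(v)-\mathcal E(\tilde u)\le C\delta$, which together with \eqref{scale} bounds $\|u-v\|$.
\end{proof}

\subsection{Replacing the potential by needles}
We complete the proof of Theorem \ref{upper} in five steps.

\subsubsection{The volume} Call a direction $\omega$ bad if $\tilde u(r\omega)>\delta/2$ for some $G\in\mathcal G$ and some $r\ge f(\omega)$, and good otherwise. We have $u(r\omega)=0$ for such $r$, and
\[
\int_{\mathbb S^2}\sup_{r\ge\rho}|(\tilde u-u)(r\omega)|^2\le C\|\tilde u-u\|\,\|\nabla(\tilde u-u)\|\le C\ell .
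\]
Hence the bad directions have measure at most $C\ell/\delta^2\le\delta$. Take $s=\ell^2$ in \eqref{sample}. By taking expectations, we can fix the $\zeta_i$ so that both errors in \eqref{sample}, as well as the total measure of the cells with bad $\zeta_i$, are at most $C\delta$. Let
\[
g_0(\omega):=\min\Big\{R',\ \min_{\zeta_i\text{ good}}\big(f(\zeta_i)+L\,d(\omega,I_i)\big)\Big\}.
\]
Then $g_0=f^s$ outside a set of measure $C\delta$. If $g_0(\omega)\le r<R'$, there is a good $\zeta_i$ with $f(\zeta_i)\le r$ and $d(\omega,\zeta_i)\le2s$. As $|\nabla\tilde u|\le C/\ell$, it follows that $\tilde u(r\omega)\le\delta$. Thus $\phi:=(\tilde u-\delta)_+$ vanishes outside $\Omega_{g_0}$, and Lemma \ref{potential} gives
\begin{equation}\label{phi}
\mathcal E(\phi)\ge Q(G)-C\delta,\qquad\int V\phi^2\le C .
\end{equation}

\subsubsection{The needles} We claim that for all $\omega_0\in\mathbb S^2$ and $\eta\in H_0^1(D)$,
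\begin{equation}\label{trace}
\frac1{|K_a|}\int_0^{R'}\!\!\int_{K_a(\omega_0)}\eta(r\omega)^2\,\dee o_\omega\,\dee r\le\Big(\frac\Lambda{2\pi}+C_0\Big)\|\nabla\eta\|^2 .
\end{equation}
Let $Y$ solve $-\Delta_TY=\one_{K_a(\omega_0)}/|K_a|-\frac1{4\pi}$. Then $|\nabla_TY|\le C/a$ in the cap, and $|\nabla_TY|=\frac1{4\pi}\cot\frac t2\le\frac1{2\pi t}$ at distance $t\ge a$ from $\omega_0$. Hence $\|\nabla_TY\|^2\le\frac\Lambda{2\pi}+C$. The mean of $\varphi\in H^1(\mathbb S^2)$ over the cap equals $\int\nabla_TY\cdot\nabla_T\varphi+\frac1{4\pi}\int\varphi$, and its variance over the cap is at most $C\|\nabla_T\varphi\|^2$. By the Cauchy--Schwarz inequality, the mean of $\varphi^2$ over the cap is therefore at most $(\frac\Lambda{2\pi}+C_0)(\|\nabla_T\varphi\|^2+\frac14\|\varphi\|^2)$. Now take $\varphi=\eta(r\,\cdot)$, integrate in $r$, and use Hardy's inequality $\frac14\int\eta^2\dee r\le\int r^2(\partial_r\eta)^2\dee r$. This proves \eqref{trace}.

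Let $N:=\lceil4\pi\ell^{-2}(\frac\Lambda{2\pi}+C_0)\rceil$ and $q:=4\pi/(N\ell^2)$. Choose $(\omega_j,\theta_j)$, $j=1,\dots,N$, independently and uniformly in $\mathbb S^2\times(0,1)$, and put
\[
r_j:=\min\{r\ge\rho:\psi(r\omega_j)\ge\theta_j\}\in[\rho,R].
\]
Since $\psi$ is monotone along rays, $\mathbb P(r_j\le r\mid\omega_j)=\psi(r\omega_j)$ for $r\ge\rho$. Define
\[
g(\omega):=\min\Big\{g_0(\omega),\ \min_j\big(r_j+L\,d(\omega,K_a(\omega_j))\big)\Big\}.
\]
Then $\rho\le g\le R'$ and $\Lip g\le L$. Moreover $g=g_0$ outside the caps $K_{a'}(\omega_j)$, where $a':=(R'+1)a$. These have total measure at most $CNa^2\le\delta$. Therefore, for every outcome,
\begin{equation}\label{moments}
\Big|\int_{\Omega_g}\varphi-\int_\Omega\varphi\Big|\le C\delta\qquad\text{for }\varphi\in\{1,z^2\}.
\end{equation}
For $G\in\mathcal G$ let $u'\in H_0^1(\Omega_g)$ solve $-\Delta u'=G$, and put $Q'(G):=\int Gu'$.

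\subsubsection{A lower bound for $\EE Q'(G)$} Let $b:=\ell^4$, write $[t]_0^1:=\min(1,t_+)$, and set
\[
\xi_j(r\omega):=\Big[\frac{\log(b/d(\omega,\omega_j))}{\log(b/a')}\Big]_0^1\ \Big[\frac{r-r_j+b}b\Big]_0^1 .
\]
The function $\phi':=\phi\,(1-\max_j\xi_j)$ belongs to $H_0^1(\Omega_g)$. The support of $\xi_j$ in $D$ has volume at most $Cb^2$. The radial derivative of $\xi_j$ contributes at most $Cb$ to $\int_D|\nabla\xi_j|^2$, and the first factor of $\xi_j$ has Dirichlet energy at most $2\pi/\log(b/a')$ on $\mathbb S^2$. In particular $\|\nabla\xi_j\|_{L^1(D)}\le Cb$. Since $\phi\le C$ and $|\nabla\phi|\le C/\ell$, we obtain
\[
\|\nabla\phi'\|^2\le\|\nabla\phi\|^2+\frac{2\pi}{\log(b/a')}\sum_j\int_{r_j}^{R'}\phi(r\omega_j)^2\dee r+\frac{CNb}\ell .
\]
The last term is at most $C\Lambda\ell\le\delta$. The expectation of the middle term is
\[
\frac{N\ell^2}{2\log(b/a')}\int_{D\setminus B_\rho}V\phi^2\le\frac{\Lambda+C}{\Lambda-C/\delta}\int V\phi^2\le(1+C\delta)\int V\phi^2 .
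\]
Also $\int G(\phi-\phi')\le CNb^2\le\delta$. Using $\phi'$ in the variational formula for $Q'(G)$, we conclude from \eqref{phi} that
\begin{equation}\label{primal}
\EE Q'(G)\ge\mathcal E(\phi)-C\delta\ge Q(G)-C\delta .
\end{equation}

\subsubsection{An upper bound for $\EE Q'(G)$} Let $W_j(r\omega):=q/(r^2|K_a|)$ if $r_j\le r<R'$ and $\omega\in K_a(\omega_j)$, and let $W_j:=0$ otherwise. Then $W_j$ vanishes in $\Omega_g$ and $\|W_j\|_{L^1}\le Cq$. By \eqref{trace} and the choice of $q$,
\begin{equation}\label{form}
\int W_j\eta^2\le\|\nabla\eta\|^2\qquad\text{for }\eta\in H_0^1(D).
\end{equation}
The function $\bar V:=N\,\EE W_1$ vanishes in $B_\rho$. At a point $r\omega\in D\setminus B_\rho$ it equals $\mu$ times the mean of $\psi(r\,\cdot)$ over $K_a(\omega)$. With \eqref{core} this gives
\[
\|\bar V-V\|_{L^2(D)}\le C\ell+C\ell^{-2}a\|\nabla\psi\|\le C\ell .
\]
Let $y,y_j\in H_0^1(D)$ solve $-\Delta y=G-\sum_jW_jv$ and $-\Delta y_j=W_jv$. Then $\|\nabla(\EE y-v)\|\le C\ell$, and \eqref{form} implies $\|\nabla y_j\|^2\le\int W_jv^2$. As the $y_j$ are independent, Lemma \ref{potential} gives
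\[
\EE\|\nabla y\|^2\le\|\nabla\EE y\|^2+\int\bar Vv^2\le\mathcal E(v)+C\ell\le Q(G)+C\delta .
\]
Since $-\Delta y=G$ in $\Omega_g$, the state $u'$ is the orthogonal projection of $y$ onto $H_0^1(\Omega_g)$. Hence $\|\nabla y\|^2=Q'(G)+\|\nabla(y-u')\|^2$, and a comparison with \eqref{primal} shows that
\begin{equation}\label{bias}
|\EE Q'(G)-Q(G)|\le C\delta,\qquad\EE\|\nabla(y-u')\|^2\le C\delta .
\end{equation}
The Green function of $D$ is bounded in $L^2$ uniformly in its pole. Thus $\|y_j\|^2\le C\|W_jv\|_{L^1}^2\le Cq\int W_jv^2$, and by independence $\EE\|y-\EE y\|^2\le Cq\le C\delta$. Together with \eqref{bias} and Lemma \ref{potential} this yields
\begin{equation}\label{variance}
\EE\|u'-u\|^2\le C\delta .
\end{equation}

\subsubsection{The cost} Write $2J(g)=\int_D(u_{\Omega_g}-z)^2-\int_{D\setminus\Omega_g}z^2$, and likewise for $f$. By \eqref{moments},
\[
J(g)-J(f)\le\int_DH\,(u_{\Omega_g}-u_\Omega)+\tfrac12\|u_{\Omega_g}-u_\Omega\|^2+C\delta .
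\]
By polarisation, the first term is a fixed linear combination of the differences $Q'(G)-Q(G)$, $G\in\mathcal G$. Its expectation is at most $C\delta$ by \eqref{bias}. The same holds for the second term, by \eqref{variance} with $G=F^\pm$. Hence $\EE J(g)\le J(f)+C\delta$, and some outcome satisfies \eqref{goal}. \qed

\section{Conclusion}
Under assumption \eqref{A} and for $n\ge3$, an admissible domain with Lipschitz constant $L$ has cost at least $c\,\beta_n(L)$, and this rate is attained for smooth data. In three dimensions the rate is logarithmic. Additive $W^{1,\infty}$ updates of the radial function with bounded step sizes then need exponentially many steps to approach the infimum in our examples. For bounded sources, Lipschitz targets and domains between two fixed balls, the loss caused by the Lipschitz bound is $O(L^{-1/3})$ in the plane and $O((\log L)^{-1/2})$ in three dimensions. The best exponents in these two general estimates, and the corresponding question for $n\ge4$, are left open.

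\end{document}
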